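# A Larger Bandwidth Can Slow Down Plug-and-Play Algorithms: Sharp Bounds for Nonlocal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play (PnP) algorithms with kernel denoisers have convergence bounds that improve with the spectral gap of the denoiser. Experiments suggest that the gap can be widened by increasing the bandwidth of the Gaussian kernel. We determine how much of this can be guaranteed. Multiply the bandwidth of nonlocal means with $p$-pixel patches by $T>1$, and take the worst case over guide images of all sizes. If the half-width of the search window is a fixed fraction $s<1$ of the image side, the gap shrinks by at most the factor $T^p$, and this factor is exact. If $s>1$, the worst factor has order $\max\{1,T^{p-3}\}$, so the gap is monotone up to a constant if and only if $p\le3$. When the factor grows with $T$, there are inpainting problems on which PnP-ISTA and PnP-ADMM slow down by the same order. The symmetric denoiser DSG-NLM obeys no such bound. With $p=1$, $s>1$ and any fixed $1<T\le\sqrt3$, its gap can shrink by a power of the number of pixels, and the algorithms can slow down accordingly.

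## I. Introduction

Plug-and-Play (PnP) methods regularize an inverse problem by running a proximal algorithm with a denoiser in the role of one proximal map [2]. Their convergence is best understood for kernel denoisers such as nonlocal means (NLM) [3], which become linear once a guide image is fixed. For this class, Sinha, Kumar, Athalye and Chaudhury [1] proved linear convergence and bounded the contraction factor in terms of the spectral gap $1-\lambda_2$ of the denoiser.

The user controls the gap mainly through the bandwidth $h$ of the kernel. In the experiments of [1], a larger $h$ gives a larger gap and faster convergence. This is plausible, since every affinity between pixels increases with $h$. The authors do not claim it as a theorem, and they caution that such tuning may not always work. We ask what the strongest theorem of this kind is.

### A. PnP algorithms

Let $\mathbf A$ be the forward operator and let the loss be $\frac12\|\mathbf Ax-b\|_2^2$. With a linear denoiser $\mathbf W$, both PnP-ISTA and PnP-ADMM are affine iterations, the latter in its Douglas–Rachford variable [1], [4]. Their linear parts are

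$$\mathbf P=\mathbf W(\mathbf I-\gamma\mathbf E),\qquad \mathbf R=\tfrac12(\mathbf I+\mathbf F\mathbf V),\tag{1}$$

where $\mathbf F=2(\mathbf I+\rho\mathbf E)^{-1}-\mathbf I$, $\mathbf V=2\mathbf W-\mathbf I$, $0<\gamma<2$ and $\rho>0$. The standard algorithms have $\mathbf E=\mathbf A^\top\mathbf A$. The scaled algorithms of [5] have $\mathbf E=\mathbf D^{-1}\mathbf A^\top\mathbf A$, where $\mathbf D$ is the degree matrix of the kernel.

### B. Contributions

Let $\Delta(h)$ be the spectral gap of NLM with $p$-pixel patches and a window whose half-width is $s$ times the image side.

1. For every guide and every $s$, the function $h^p\Delta(h)$ is nondecreasing (Theorem 1). For each fixed $s<1$, this is best possible: we construct guides for which $\Delta(h)/\Delta(Th)$ approaches $T^p$ (Theorem 3).

2. For $s>1$, the exponent drops by three. We prove that $\Delta(Th)\ge c\min\{1,T^{3-p}\Delta(h)\}$, with $c>0$ depending only on $p$ and $s$ (Theorem 2). A guide made of two textures joined by a ramp attains this bound up to a constant (Theorem 4).

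3. For DSG-NLM with $p=1$, $s>1$ and $1<T\le\sqrt3$, the gap on an $n$-pixel image can shrink by a factor of order $n^{\frac7{16}(1-T^{-2})}$ (Theorem 5).

4. In all three constructions, the loss appears in the spectral radii of $\mathbf P$ and $\mathbf R$ for suitable inverse problems. This follows from two-sided rate estimates (Proposition 1), which also remove the factor $1/n$ from the ADMM bound in [1].

### C. Organization

Section II fixes the model and reviews earlier results. Section III relates the convergence rates to a single eigenvalue. The bounds are proved in Section IV, and the examples are given in Section V. Auxiliary proofs are in the Appendix.

### D. Notation

We write $e$ for the all-ones vector, $r(\mathbf M)$ for the spectral radius, $\mathbf M[x]=x^\top\mathbf Mx$, and $\preceq$ for the positive semidefinite order. The Euclidean norm on $\mathbb R^p$ is $|\cdot|$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $p$ and $s$. The symbols $\lesssim$ and $\asymp$ hide such constants.

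## II. Background

### A. Kernel denoiser

Consider an $N\times N$ grid of $n=N^2$ pixels at positions $\xi_i\in[0,1]^2$, with spacing $1/N$. Fix a patch shape consisting of $p$ distinct offsets. Let $\zeta_i\in\mathbb R^p$ be the patch of the guide at pixel $i$, with the border padded by replication. The kernel matrix is

$$(\mathbf K_h)_{ij}=G_h(\zeta_i-\zeta_j)\,\Lambda_s(\xi_i-\xi_j),\tag{2}$$

where

$$G_h(u)=e^{-|u|^2/2h^2},\qquad \Lambda_s(t)=(1-|t_1|/s)_+\,(1-|t_2|/s)_+ .$$

We assume $N\ge2$ and $sN>1$. The window is *narrow* if $s<1$ and *wide* if $1<s\le\infty$, where $\Lambda_\infty=1$. An affine change of intensities can be absorbed into $h$, so we do not restrict guides to $[0,1]$.

Put $\mathbf D_h=\operatorname{diag}(\mathbf K_he)$ and $\mathbf L_h=\mathbf D_h-\mathbf K_h$. The NLM denoiser is $\mathbf W_h=\mathbf D_h^{-1}\mathbf K_h$. The matrix $\mathbf K_h$ is positive semidefinite with unit diagonal. The denoiser is self-adjoint for the inner product $x^\top\mathbf D_hy$, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge0$ [1, Sec. II]. Its spectral gap is

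$$\Delta(h)=\min_{x\notin\mathbb Re}\frac{\mathbf L_h[x]}{\min_{t\in\mathbb R}\mathbf D_h[x-te]},\qquad \mathbf L_h[x]=\frac12\sum_{i,j}(\mathbf K_h)_{ij}(x_i-x_j)^2.\tag{3}$$

The DSG-NLM denoiser [2], in the form given in [7, Eq. (18)], is

$$\widetilde{\mathbf W}_h=\mathbf I+\alpha\big(\mathbf S-\operatorname{diag}(\mathbf Se)\big),\qquad \mathbf S=\mathbf D_h^{-1/2}\mathbf K_h\mathbf D_h^{-1/2},\qquad \alpha=\|\mathbf Se\|_\infty^{-1}.$$

It is symmetric, stochastic and positive semidefinite. We denote its gap by $\widetilde\Delta(h)$.

Throughout, $\|\mathbf A\|_2\le1$ and $\mu:=\|\mathbf Ae\|_2^2/n>0$. We study the three settings in which [1] and [4] establish contractivity.

| Setting | $\mathbf W$ | $\mathbf E$ | Inner product |
|---|---|---|---|
| (a) scaled PnP | $\mathbf W_h$ | $\mathbf D_h^{-1}\mathbf A^\top\mathbf A$ | $x^\top\mathbf D_hy$ |
| (b) standard PnP, inpainting | $\mathbf W_h$ | the diagonal mask $\mathbf A$ | $x^\top\mathbf D_hy$ |
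| (c) standard PnP, symmetric denoiser | $\widetilde{\mathbf W}_h$ | $\mathbf A^\top\mathbf A$ | $x^\top y$ |

In each setting, $\mathbf W$ and $\mathbf E$ are self-adjoint with spectra in $[0,1]$.

### B. Prior work

For setting (a), it is shown in [1, Thm. 5] that

$$1-\|\mathbf P\|^2\ge(1-\lambda_2^2)\,\gamma(2-\gamma)\,\mu/\|\mathbf D_h\|_2.\tag{4}$$

The same bound holds in setting (c) without the factor $\|\mathbf D_h\|_2$. The effect of $h$ is examined numerically in [1, Figs. 7–9]. Later work treats the stability of the unscaled iterations [6] and trainable symmetric kernels [7].

The dependence of kernel spectra on the bandwidth has been studied under models for the data, such as smooth manifolds [8], high-dimensional noisy samples [9] and mixtures [10]. On a $p$-dimensional manifold, the sum of the kernel entries grows like $h^p$ [11]. We know of no earlier sharp comparison of the gaps at two bandwidths that holds for arbitrary data.

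Several of our tools are classical. The first inequality of Lemma 1 expresses the nesting of Gaussian reproducing kernel Hilbert spaces [12]. Comparison of Dirichlet forms and path arguments are standard for Markov chains [13], as is interpolation by a partition of unity in geometric analysis [14]. Lemma 2 adapts De Giorgi's device of placing a cutoff where there is little mass. Our examples are dumbbells in the sense of [15], and Lemma 3 is a simple version of spectral consistency [16].

## III. Contraction Factor

A smaller gap weakens (4), but this alone does not show that the algorithm is slower. We therefore work with

$$\omega=\lambda_{\min}(\mathbf I-\mathbf W+\mathbf E).$$

**Proposition 1.** *In any of the settings (a)–(c), let $\Delta$ be the gap of $\mathbf W$, and put $q=e/\|e\|$ and $\nu=\langle q,\mathbf Eq\rangle$. Then*

$$\Delta\nu/3\le\omega\le\nu\le1,\tag{5}$$

*and*

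$$1-(1+2\gamma)\,\omega\le r(\mathbf P)\le\|\mathbf P\|\le\big(1+\gamma(2-\gamma)\omega\big)^{-1/2},$$

$$1-4(1+\rho)(1+2\rho)\,\omega\le r(\mathbf R)\le\|\mathbf R\|\le\Big(1+\frac{\omega}{4+\rho+2/\rho}\Big)^{-1/2}.$$

The proof is in Appendix A. For $\mathbf M\in\{\mathbf P,\mathbf R\}$, it follows that $1-\|\mathbf M\|$ and $1-r(\mathbf M)$ are both comparable to $\omega$, with constants depending only on $\gamma$ or $\rho$. We call $\omega=\omega(h)$ the *speed* of the algorithms.

**Remark 1.** For deblurring and superresolution in setting (a) with fixed $\rho$, the lower bound on $1-\|\mathbf R\|$ in [1, Thm. 8] has order at most $\Delta\mu/(n\|\mathbf D_h\|_2^2)$. The authors suggest that the factor $1/n$ may be unnecessary. Since $\nu\ge\mu/\|\mathbf D_h\|_2$, Proposition 1 gives the order $\Delta\mu/\|\mathbf D_h\|_2$, which confirms this.

## IV. Effect of the Bandwidth

The results of this section hold for arbitrary vectors $\zeta_i\in\mathbb R^p$, whether or not they are patches of an image.

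### A. Arbitrary windows

**Lemma 1.** *For $T\ge1$, we have $\mathbf K_{Th}\preceq T^p\mathbf K_h$ and $\mathbf L_h\preceq\mathbf L_{Th}$.*

*Proof.* The Fourier transform of $T^pG_h-G_{Th}$ is a positive multiple of $e^{-h^2|w|^2/2}-e^{-T^2h^2|w|^2/2}\ge0$. Thus $T^pG_h-G_{Th}$ is a positive definite function. So is $\Lambda_s$, and the Schur product theorem gives the first claim. The second follows from (3), because the entries of $\mathbf K_h$ are nondecreasing in $h$. ∎

**Theorem 1.** *For every $s\in(0,\infty]$, $h>0$ and $T\ge1$,*

$$\Delta(Th)\ge T^{-p}\Delta(h).$$

*In settings (a) and (b), we also have $\omega(Th)\ge T^{-p}\omega(h)$.*

*Proof.* By Lemma 1,

$$\mathbf D_{Th}=\mathbf L_{Th}+\mathbf K_{Th}\preceq(\mathbf L_{Th}-\mathbf L_h)+T^p\mathbf D_h.\tag{6}$$

Given $x$, choose $t$ to minimize $\mathbf D_h[x-te]$. Since $T^{-p}\Delta(h)\le1$,

$$T^{-p}\Delta(h)\,\mathbf D_{Th}[x-te]\le(\mathbf L_{Th}-\mathbf L_h)[x]+\Delta(h)\mathbf D_h[x-te]\le\mathbf L_{Th}[x].$$

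This proves the first claim.

Next, $\omega(h)$ is the largest number such that $\omega\mathbf D_h\preceq\mathbf L_h+\mathbf H_h$, where $\mathbf H_h=\mathbf A^\top\mathbf A$ in (a) and $\mathbf H_h=\mathbf D_h\mathbf A$ in (b). In both cases $\mathbf H_h\preceq\mathbf H_{Th}$. Multiplying (6) by $T^{-p}\omega(h)\le1$ gives $T^{-p}\omega(h)\mathbf D_{Th}\preceq\mathbf L_{Th}+\mathbf H_{Th}$. ∎

### B. Wide windows

Theorem 1 allows the denominator in (3) to grow like $h^p$ while the numerator stays fixed. With a wide window, a bottleneck must lie in patch space, and its conductance grows with $h$. For a uniformly populated curve it grows like $h^3$: one power comes from the number of neighbors and two from the squared step length. The next theorem shows that this is the worst case.

**Theorem 2.** *Let $1<s\le\infty$. There is $c=c(p,s)>0$ such that, for all $h>0$ and $T\ge1$,*

$$\Delta(Th)\ge c\,\min\{1,\;T^{3-p}\Delta(h)\}.$$

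**Remark 2.** A wide window satisfies $(1-1/s)^2\le\Lambda_s\le1$ on the image. Removing it changes $\Delta$, $\widetilde\Delta$, and the speed in setting (b) by factors bounded in terms of $s$. It therefore suffices to treat $s=\infty$.

The exponent three comes from the following one-dimensional fact, proved in Appendix B.

**Lemma 2.** *Let $t_i\in\mathbb R$ and $a_i,b_i\ge0$ be finitely many numbers, and let $h>0$. There is a function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, such that*

$$\sum_{i,j}a_ib_j\,e^{-(t_i-t_j)^2/2h^2}\big(\chi(t_i)-\chi(t_j)\big)^2\le256\pi h^3\Big(\sum_ia_i\Big)\Big(\sum_jb_j\Big).$$

We use these cutoffs to turn a test vector at bandwidth $1$ into one at a smaller bandwidth.

**Proposition 2.** *Let $s=\infty$ and $0<h\le\frac12$. For every $x\in\mathbb R^n$, there is $y\in\mathbb R^n$ with*

$$\mathbf L_h[y]\le Ch^3\,\mathbf L_1[x],\qquad \mathbf D_{1/2}[x-y]\le C\,\mathbf L_1[x].$$

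*Proof.* Let $z$ range over the lattice $p^{-1/2}\mathbb Z^p$, and put $B_z=\{i:|\zeta_i-z|\le3\}$. Every $\zeta_i$ is within distance $1$ of the lattice, and every $i$ lies in at most $C$ of the sets $B_z$.

*Step 1: local averages.* Define

$$g_{zi}=e^{-|z-\zeta_i|^2},\qquad m_z=\sum_ig_{zi},\qquad \bar x_z=\frac1{m_z}\sum_ig_{zi}x_i.$$

We have $g_{zi}g_{zj}=G_1(\zeta_i-\zeta_j)\,e^{-2|z-(\zeta_i+\zeta_j)/2|^2}$, and the last factor sums over $z$ to at most $C$. Hence

$$\sum_zm_z\sum_ig_{zi}(x_i-\bar x_z)^2=\frac12\sum_z\sum_{i,j}g_{zi}g_{zj}(x_i-x_j)^2\le C\,\mathbf L_1[x].$$

Put

$$d_i=(\mathbf D_{1/2})_{ii}=\sum_je^{-2|\zeta_i-\zeta_j|^2},\qquad \epsilon_i=\max_{z:\,i\in B_z}|x_i-\bar x_z|.$$

If $i\in B_z$, then $g_{zi}\ge e^{-9}$. Also $m_z\ge e^{-18}d_i$, since $|z-\zeta_j|^2\le18+2|\zeta_i-\zeta_j|^2$. Therefore

$$\sum_id_i\epsilon_i^2\le C\,\mathbf L_1[x].\tag{7}$$

*Step 2: interpolation.* For each nonempty $B_z$, apply Lemma 2 to $t_i=|\zeta_i-z|-1$, $a_i=\epsilon_i^2$ and $b_i=1$, for $i\in B_z$. Put $\psi_z(i)=\chi(t_i)$ on $B_z$, and $\psi_z(i)=0$ elsewhere. Thus $\psi_z(i)=1$ if $|\zeta_i-z|\le1$, and $\psi_z(i)=0$ if $|\zeta_i-z|\ge2$. We have $|t_i-t_j|\le|\zeta_i-\zeta_j|$, and $\#B_z\le e^{72}d_i$ for every $i\in B_z$. Consequently,

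$$\sum_{i,j\in B_z}(\mathbf K_h)_{ij}\,\epsilon_i^2\big(\psi_z(i)-\psi_z(j)\big)^2\le Ch^3\sum_{i\in B_z}d_i\epsilon_i^2.\tag{8}$$

Let $\Psi_i=\sum_z\psi_z(i)\ge1$ and $y_i=\Psi_i^{-1}\sum_z\psi_z(i)\bar x_z$. Then $|x_i-y_i|\le\epsilon_i$, so (7) gives the second claim.

*Step 3: pairs with $|\zeta_i-\zeta_j|\le1$.* By the definition of $y$,

$$\Psi_j(y_j-y_i)=\sum_z\big(\psi_z(j)-\psi_z(i)\big)(\bar x_z-y_i).$$

A nonzero term has $i,j\in B_z$, and hence $|\bar x_z-y_i|\le2\epsilon_i$. There are at most $C$ such terms, so

$$(y_i-y_j)^2\le C\epsilon_i^2\sum_{z:\,i,j\in B_z}\big(\psi_z(i)-\psi_z(j)\big)^2.$$

By (8) and (7), these pairs contribute at most $Ch^3\mathbf L_1[x]$ to $\mathbf L_h[y]$.

*Step 4: pairs with $|\zeta_i-\zeta_j|>1$.* For these pairs,

$$(\mathbf K_h)_{ij}\le e^{2-1/(2h^2)}(\mathbf K_{1/2})_{ij}\le Ch^3(\mathbf K_{1/2})_{ij}.$$

Moreover, $(y_i-y_j)^2\le3\big(\epsilon_i^2+\epsilon_j^2+(x_i-x_j)^2\big)$. Their contribution is thus at most $Ch^3\big(\sum_id_i\epsilon_i^2+\mathbf L_{1/2}[x]\big)\le Ch^3\mathbf L_1[x]$. ∎

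*Proof of Theorem 2.* Take $s=\infty$. Theorem 1 settles the case $T\le2$. For $T>2$, rescale the patches so that $Th=1$.

Let $x$ be a second eigenvector of $\mathbf W_1$, with $\mathbf D_1[x]=1$ and $e^\top\mathbf D_1x=0$. Then $\mathbf L_1[x]=\Delta(1)$, and $\mathbf K_1[x-te]\ge1-\Delta(1)$ for all $t$. Take $y$ from Proposition 2. By Lemma 1,

$$\mathbf K_1[x-y]\le2^p\mathbf K_{1/2}[x-y]\le2^p\mathbf D_{1/2}[x-y]\le C\Delta(1).$$

Since $\mathbf K_1[\cdot]^{1/2}$ is a seminorm, there is $c_0=c_0(p)>0$ such that $\Delta(1)\le c_0$ implies $\mathbf K_1[y-te]\ge\frac14$ for all $t$. If $\Delta(1)>c_0$, we are done. Otherwise, Lemma 1 gives

$$\mathbf D_h[y-te]\ge\mathbf K_h[y-te]\ge h^p\,\mathbf K_1[y-te]\ge h^p/4.$$

Testing (3) with $y$ yields $\Delta(h)\le Ch^{3-p}\Delta(1)=CT^{p-3}\Delta(Th)$. ∎

## V. Counterexamples

### A. Guides made of textures and ramps

Patches overlap, so they cannot be prescribed independently. We construct actual images instead. Divide $[0,1]^2$ into finitely many rectangles. On each one, let the guide be either an affine function $X(\xi)$ or a *texture on an interval $I$*, meaning independent uniform samples from $I$.

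Define a probability law $\sigma$ for $(\xi,\zeta)$ as follows. The position $\xi$ is uniform. Given $\xi$, the patch is $(X(\xi),\dots,X(\xi))$ in the affine case and is uniform on $I^p$ in the texture case. Let $k_h$ be the kernel (2) as a function of two such pairs, and let $d_h=\int k_h(\cdot,w)\,d\sigma(w)$. For a set $U$ of pairs, put

$$\mathcal L_U[f]=\frac12\iint_{U\times U}k_h(w,w')\big(f(w)-f(w')\big)^2d\sigma\,d\sigma,\qquad \operatorname{Var}_U[f]=\min_t\int_U(f-t)^2d_h\,d\sigma .$$

We call $\int_Ud_h\,d\sigma$ the *volume* of $U$, and omit the subscript when $U$ is the whole space. Let $\Delta_\sigma(h)=\inf_f\mathcal L[f]/\operatorname{Var}[f]$. The next two lemmas are proved in Appendices C and D.

**Lemma 3.** *Almost surely, the following holds for every $h>0$ as $N\to\infty$. The gap $\Delta(h)$ tends to $\Delta_\sigma(h)$. For each bounded, piecewise continuous function $f$ of position, $n^{-2}\mathbf L_h[f]\to\mathcal L[f]$ and $n^{-2}\mathbf D_h[f]\to\int f^2d_h\,d\sigma$.*

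**Lemma 4.** *Partition $U$ into finitely many cells $Q$ of masses $m_Q=\sigma(Q)>0$. Suppose the cells are the vertices of a connected graph, and $k_h\ge\kappa>0$ on $Q\times Q'$ whenever $Q$ and $Q'$ are equal or adjacent. Then*

$$\operatorname{Var}_U[f]\le\frac{2\sup_Ud_h}{\kappa}\Big(\sum_Qm_Q^{-2}\Big)\mathcal L_U[f].$$

### B. Narrow windows

**Theorem 3.** *Fix $p\ge1$, $0<s<1$, $T>1$ and $0<\theta<1$. For all large $N$, there are a guide and a bandwidth $h$ such that*

$$\Delta(h)\ge\theta\,T^p\,\Delta(Th).$$

*For the same guide, there is a mask for which $\omega(h)\ge\frac\theta6T^p\,\omega(Th)$ in setting (b).*

*Proof.* We build two textured regions that communicate almost entirely through two flat strips. Let $a$ be a large integer, and put

$$\delta=a^{-2p/3},\qquad \varepsilon=e^{-a},\qquad w=(1-s)/2.$$

Divide the square into three vertical stripes:

- the left stripe has width $w$ and carries a texture on $[-2a,0]$;
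- the middle stripe has width $s-\varepsilon$ and carries a texture on $[-2a,-a]$;
- the right stripe has width $w+\varepsilon$ and carries a texture on $[0,a]$.

In the left and right stripes, replace the part $\xi_2\le\delta$ by the constant $0$. Let $U_1$ correspond to the left and middle stripes, and $U_2$ to the right stripe. We take $h\in\{1,T\}$ and let $a\to\infty$. Constants in this proof may depend on $T$.

*Step 1: the cut.* Let $\operatorname{cut}(h)=\iint_{U_1\times U_2}k_h\,d\sigma\,d\sigma$. The middle stripe contributes at most $e^{-a^2/2T^2}$. Between the outer stripes, the horizontal factor of the window integrates to $\varepsilon^3/(6s)$.

The remaining factor is $(1+o(1))\delta^2$ for flat–flat pairs and $O(\delta a^{-p})$ for flat–texture pairs. For texture–texture pairs it is $O(a^{-2p})$, because $G_h(u-u')$ is integrable over $(-\infty,0]^p\times[0,\infty)^p$. Since $a^{-p}=o(\delta)$, at both bandwidths we have

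$$\operatorname{cut}(h)=(1+o(1))\,\varepsilon^3\delta^2/(6s).\tag{9}$$

*Step 2: the volumes.* For texture intervals $I,I'$ occurring in the same $U_j$, the mean of $G_h(u-u')$ over $I^p\times(I')^p$ is

$$(1+o(1))\Big(\sqrt{2\pi}\,h\,\frac{|I\cap I'|}{|I|\,|I'|}\Big)^p.\tag{10}$$

Pairs involving a flat strip contribute $O(\delta^2+\delta a^{-p})=o(a^{-p})$, and the cut is also $o(a^{-p})$. Thus the volume of $U_j$ is

$$v_j(h)=(1+o(1))\,\beta_j\,(h/a)^p,\tag{11}$$

where $\beta_j>0$ depends only on $p$ and $s$.

*Step 3: mixing inside each region.* Split each of the five rectangles into $O(1)$ congruent rectangles with sides at most $s/4$. Split each cube of texture patches into unit cubes. The products form $O(a^p)$ cells, each of mass at least $ca^{-2p}$.

Call two cells adjacent if their closures meet. On equal or adjacent cells, $k_h\ge e^{-2p}/4$. The cells of each $U_j$ form a connected graph: the flat strips meet the outer textures at the patch $0$, and $[-2a,-a]\subset[-2a,0]$. Since $d_h\le1$, Lemma 4 gives

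$$\mathcal L_{U_j}[f]\ge g\operatorname{Var}_{U_j}[f],\qquad g=ca^{-5p}.$$

Each point has degree at least $ca^{-2p}$ from its own cell. At most $\varepsilon+e^{-a^2/2T^2}$ of its degree comes from the other region. This is a fraction at most $\eta=Ca^{2p}e^{-a}$ of the degree, and $\tau:=4\eta/g\to0$.

*Step 4: the gap.* Put $\Delta_0(h)=\operatorname{cut}(h)(1/v_1+1/v_2)\le2\eta$. Testing with the indicator of $U_1$ gives $\Delta_\sigma\le\Delta_0$.

For the converse, work in $L^2(d_h\,d\sigma)$. Write a mean-zero function as $f=\bar f+u$, where $\bar f$ equals the mean of $f$ on each $U_j$. The cut edges carry energy $\Delta_0\|\bar f\|^2$ for $\bar f$, and at most $2\eta\|u\|^2$ for $u$. Applying $(x+y)^2\ge(1-\tau)x^2-y^2/\tau$ on these edges, we obtain, for large $a$,

$$\mathcal L[f]\ge g\|u\|^2+(1-\tau)\Delta_0\|\bar f\|^2-\frac{2\eta}{\tau}\|u\|^2\ge(1-\tau)\Delta_0\|f\|^2.$$

Here we used $2\eta/\tau=g/2\ge\Delta_0$. Hence $\Delta_\sigma=(1+o(1))\Delta_0$, and (9) and (11) give $\Delta_\sigma(1)/\Delta_\sigma(T)\to T^p$. Fixing a large $a$ and applying Lemma 3 proves the first claim.

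*Step 5: the speed.* Observe the pixels of whichever region has the larger total degree at $h=1$. Then $\nu\ge\frac12$, so $\omega(1)\ge\Delta(1)/6$ by (5). Testing with the indicator of the unobserved region gives $\limsup_N\omega(T)\le\Delta_0(T)$. The second claim follows. ∎

### C. Wide windows

**Theorem 4.** *Fix $p\ge1$ and $1<s\le\infty$. There is $c=c(p,s)>0$ such that, for every $T\ge1$ and all large $N$, some guide and bandwidth $h$ satisfy*

$$\Delta(h)\ge c\,T^{p-3}\Delta(Th).$$

*Both gaps can be made arbitrarily small. If the right third of the image is observed, then also $\omega(h)\ge c\,T^{p-3}\omega(Th)$ in setting (b).*

*Proof.* By Remark 2, take $s=\infty$. Let $a=\lceil T\rceil$, and let $\ell\ge a^p$ be a large integer. Use three vertical stripes of equal width: a texture on $[-a,0]$, a linear ramp from $0$ to $\ell$, and a texture on $[\ell,\ell+a]$. In patch space, these form two cubes joined by a segment of the diagonal.

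At bandwidth $1$, divide the cubes into $2a^p$ unit cubes of mass $a^{-p}/3$. Divide the segment into $\ell$ equal pieces of mass $1/(3\ell)$. Lemma 4 applies with $\kappa=e^{-2p}$ and

$$\sup d_1\le C(a^{-p}+\ell^{-1})\le Ca^{-p},\qquad \sum_Qm_Q^{-2}=18a^{3p}+9\ell^3\le27\ell^3.$$

Therefore

$$\Delta_\sigma(1)\ge c\,T^p/\ell^3.\tag{12}$$

At bandwidth $T$, let $f=1$ on the left stripe and the first third of the ramp. Let $f=0$ on the last third of the ramp and the right stripe, and interpolate linearly in between. Pairs of points on the ramp contribute at most

$$\frac C{\ell^4}\int_0^\ell\!\!\int_0^\ell(t-t')^2e^{-(t-t')^2/2T^2}\,dt\,dt'\le\frac{CT^3}{\ell^3}$$

to $\mathcal L[f]$. Every other pair on which $f$ differs has patch distance at least $\ell/3$. These pairs contribute at most $e^{-\ell^2/18T^2}\le CT^3/\ell^3$. Since $a\le2T$, each texture has volume at least $c$, so $\operatorname{Var}[f]\ge c$. Hence

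$$\Delta_\sigma(T)\le\mathcal L[f]/\operatorname{Var}[f]\le CT^3/\ell^3.\tag{13}$$

The first claim follows from (12), (13) and Lemma 3. By (13) and Theorem 1, both gaps are small when $\ell$ is large.

At bandwidth $1$, the right stripe has volume at least $ca^{-p}$, while the total volume is at most $Ca^{-p}$. Thus $\nu\ge c$ for large $N$, and (5) gives $\omega(1)\ge c\Delta(1)$. Since $f$ vanishes on the observed pixels, testing with $f$ gives $\omega(T)\le CT^3/\ell^3$. ∎

**Remark 3.** In setting (a), the factor $T^p$ for the speed in Theorem 1 is sharp for every $s$ and every sequence of admissible forward operators. Take a single texture on $[0,a]$, with $a$ an integer, and let $N\to\infty$. The degrees have order $n$, so $\tau:=\|\mathbf E\|^{1/2}\to0$. The gap stays bounded below by Lemmas 3 and 4. For $x=tq+u$ with $u\perp q$,

$$\langle x,(\mathbf I-\mathbf W+\mathbf E)x\rangle\ge(1-\tau)\nu t^2+(\Delta-\tau)\|u\|^2.$$

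Since $\nu\le\tau^2$, we get $\omega/\nu\to1$, where $\nu=\mu n/\operatorname{tr}\mathbf D_h$. By (10), the limit of $\omega(1)/\omega(T)$ tends to $T^p$ as $a\to\infty$. This slowdown comes from the factor $\mathbf D_h^{-1}$ in the data step, a coupling noted in [1]. That factor is absent in setting (b).

### D. Symmetric denoisers

The degree matrix disappears from (4) for symmetric denoisers, so one might expect DSG-NLM to respond more predictably to the bandwidth. In the worst case, the opposite is true.

**Theorem 5.** *Let $p=1$, $1<s\le\infty$ and $\beta>0$. Partition the pixels into sets $\Omega_+$ and $\Omega_-$, each of size at least $\beta n$. For large $n$, there are a guide with four intensity levels and a bandwidth $h$ such that*

$$\widetilde\Delta(Th)\asymp n^{-2+7/(16T^2)}\qquad(1\le T\le\sqrt3).$$

*Suppose also that $\mu\ge\beta$ and that $\mathbf A$ annihilates a nonzero vector that is constant on each of $\Omega_\pm$. Then $\omega(Th)\asymp\widetilde\Delta(Th)$ in setting (c). The constants depend only on $s$ and $\beta$.*

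*Proof.* Choose pixels $o_\pm\in\Omega_\pm$, and put $H_\pm=\Omega_\pm\setminus\{o_\pm\}$. Give $o_\pm$ the intensity $\pm\frac38$ and $H_\pm$ the intensity $\pm\frac{11}8$. Choose $h$ with $2h^2\log n=1$, and write $t=T^{-2}\in[\frac13,1]$. Then $G_{Th}(u)=n^{-tu^2}$.

The degrees have order $n$ on $H_\pm$ and order $n^{1-t}$ at $o_\pm$. The entries of $\mathbf S$ therefore have the following orders.

| Pair | One entry | Sum over all such pairs |
|---|---|---|
| $H_\pm,\ H_\pm$ | $n^{-1}$ | $n$ |
| $o_\pm,\ H_\pm$ | $n^{-1-t/2}$ | $n^{-t/2}$ |
| $o_+,\ o_-$ | $b:=n^{-1+7t/16}$ | $b$ |
| $o_\pm,\ H_\mp$ | $n^{-1-41t/16}$ | $n^{-41t/16}$ |
| $H_+,\ H_-$ | $n^{-1-121t/16}$ | $n^{1-121t/16}$ |

The diagonal entries are at most $1$, so $\alpha\asymp1$. Note that

$$(\mathbf I-\widetilde{\mathbf W}_{Th})[x]=\frac\alpha2\sum_{i,j}\mathbf S_{ij}(x_i-x_j)^2.$$

Since $t\ge\frac13$, the last two sums in the table are at most $b$. Hence every vector $v$ that is constant on each of $\Omega_\pm$ satisfies

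$$(\mathbf I-\widetilde{\mathbf W}_{Th})[v]\lesssim(b/n)\|v\|_2^2.$$

Taking $v\perp e$ gives $\widetilde\Delta(Th)\lesssim b/n$. Taking $\mathbf Av=0$ gives $\omega(Th)\lesssim b/n$.

For the lower bound, let $x_\pm$ be the mean of $x$ on $H_\pm$. Put $Y=\sum_\pm\sum_{i\in H_\pm}(x_i-x_\pm)^2$, and let $Z$ be the largest difference among $x_+,x_{o_+},x_{o_-},x_-$. We have $n^{-t/2}\ge b$ because $t\le1$. The first three rows of the table and Jensen's inequality give

$$(\mathbf I-\widetilde{\mathbf W}_{Th})[x]\gtrsim Y+bZ^2.$$

On the other hand, $\|x-x_+e\|_2^2\le Y+nZ^2$. Thus $\widetilde\Delta(Th)\gtrsim b/n$. Finally, $\nu=\mu\ge\beta$, so (5) gives $\omega(Th)\gtrsim b/n$. ∎

The hypothesis on $\mathbf A$ holds for inpainting with any mask whose observed fraction lies in $[\beta,1-\beta]$. For suitable $\beta$, it also holds for a periodic $k\times k$ uniform blur, with or without fixed-rate downsampling, when $k\ge2$ divides $N$. The null vector is then the indicator of every $k$th column minus $e/k$. On these examples, the symmetric version of (4) is attained up to a constant for each fixed $\gamma$.

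**Remark 4.** For $p=1$ and $s>1$, the ratio $\widetilde\Delta(h)/\widetilde\Delta(Th)$ never exceeds $Cn^{1-t}$, where $t=T^{-2}\le1$. So only the coefficient $7/16$ in the exponent of the loss can be improved.

To see this, take $s=\infty$. By Hölder's inequality, $(\mathbf D_{Th})_{ii}\le n^{1-t}(\mathbf D_h)_{ii}^t\le n^{1-t}(\mathbf D_h)_{ii}$. Hence each entry of $\mathbf S$ decreases by at most the factor $n^{1-t}$. It remains to check that $\alpha\asymp1$ at every bandwidth. We have $\alpha\le1$, since $1$ is an eigenvalue of $\mathbf S$. By Cauchy–Schwarz, $(\mathbf Se)_i^2\le\sum_j\mathbf K_{ij}/\mathbf D_{jj}$. This sum is at most $C$, because $\sum1/\mathbf D_{jj}\le\exp(1/2)$ over the pixels in any intensity interval whose length is the bandwidth.

### E. Discussion

Let $\Gamma(T)$ be the supremum of $\Delta(h)/\Delta(Th)$ over all image sizes, guides and bandwidths, for a fixed patch shape and fixed $s$. A constant guide has ratio $1$, and every gap is at most $1$. Theorems 1–4 therefore give the following.

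**Corollary 1.** *For $T>1$,*

$$\Gamma(T)=T^p\quad(0<s<1),\qquad\qquad \Gamma(T)\asymp\max\{1,T^{p-3}\}\quad(1<s\le\infty).$$

Theorem 2 allows arbitrary features. A wide-window filter that compares single RGB values thus loses at most a constant factor of its gap, however much the bandwidth is raised. For $2\times2$ grayscale patches, the loss is already unbounded.

These are worst-case statements, and they do not conflict with the experiments in [1]. They require windows containing many pixels. If the window contains $m$ pixels, then $\mathbf D_{Th}\preceq m\mathbf D_h$, so the NLM gap shrinks by at most $\min\{T^p,m\}$. We do not claim that this bound is sharp for fixed small $m$.

## VI. Conclusion

The bounds of [1] cannot be extended to a general guarantee that a larger bandwidth accelerates PnP. For NLM, what survives is the monotonicity of $h^p\Delta(h)$, and this is optimal for narrow windows. Wide windows gain exactly three powers of the bandwidth, up to constants and until the gap saturates. For DSG-NLM with single-pixel patches and a wide window, an arbitrarily small relative increase of the bandwidth can cost a power of the image size.

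We have not treated the borderline window $s=1$, nor determined the best constant in Theorem 2 or the best exponent in Theorem 5.

## Appendix

### A. Proof of Proposition 1

*Proof of (5).* Testing with $q$ gives $\omega\le\nu\le1$. Let $x=tq+u$ be a unit vector with $u\perp q$. Then $t^2\nu\le2\langle x,\mathbf Ex\rangle+2\|u\|^2$, so

$$\nu\le2\langle x,\mathbf Ex\rangle+3\|u\|^2\le\frac3\Delta\langle x,(\mathbf I-\mathbf W+\mathbf E)x\rangle.$$

*Norm of $\mathbf P$.* Let $y=(\mathbf I-\gamma\mathbf E)x$. The spectral theorem gives

$$\|x\|^2-\|y\|^2\ge\gamma(2-\gamma)\langle y,\mathbf Ey\rangle,\qquad \|y\|^2-\|\mathbf Wy\|^2\ge\langle y,(\mathbf I-\mathbf W)y\rangle.$$

Add these inequalities, and use $\gamma(2-\gamma)\le1$ and $\|y\|\ge\|\mathbf Px\|$. This gives $\|x\|^2-\|\mathbf Px\|^2\ge\gamma(2-\gamma)\omega\|\mathbf Px\|^2$.

*Norm of $\mathbf R$.* Given $u$, put $y=\mathbf Wu$ and $x=(\mathbf I+\rho\mathbf E)^{-1}(2y-u)$. Then $\mathbf Ru=u+x-y=y-\rho\mathbf Ex$. Expanding the squares,

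$$J:=\|u\|^2-\|\mathbf Ru\|^2=\|x-y\|^2+2\langle y,u-y\rangle+2\rho\langle x,\mathbf Ex\rangle.$$

Since $\lambda(1-\lambda)\ge\lambda^2(1-\lambda)$ on $[0,1]$, we have $\langle y,u-y\rangle\ge\langle y,(\mathbf I-\mathbf W)y\rangle\ge0$. Hence

$$\omega\|y\|^2\le\langle y,u-y\rangle+2\langle x,\mathbf Ex\rangle+2\|x-y\|^2\le(2+1/\rho)J.$$

It follows that $\omega\|\mathbf Ru\|^2\le2\omega\|y\|^2+2\rho^2\langle x,\mathbf Ex\rangle\le(4+2/\rho+\rho)J$, which is the stated bound.

*Spectral radii.* Let $y$ be a unit eigenvector of $\mathbf I-\mathbf W+\mathbf E$ for $\omega$, and put $z=\mathbf W^{1/2}y$. Using $(1-\sqrt\lambda)^2\le1-\lambda$, we get

$$\|z\|^2\ge1-\omega,\qquad \langle z,\mathbf Ez\rangle\le2\langle y,\mathbf Ey\rangle+2\|y-z\|^2\le2\omega.\tag{14}$$

The operator $\mathbf P$ has the same eigenvalues as the self-adjoint operator $\mathbf W^{1/2}(\mathbf I-\gamma\mathbf E)\mathbf W^{1/2}$. Testing the latter with $y$ gives $r(\mathbf P)\ge1-(1+2\gamma)\omega$.

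For $\mathbf R$, we use a rearrangement of the eigenvalue equation that also appears in [6]. For $0\le t\le t_1:=1/(2+2\rho)$, put

$$\boldsymbol\Phi_t=\big(\mathbf I-t(\mathbf I+\rho\mathbf E)\big)^{-1}(\mathbf I-\rho\mathbf E).$$

The identity $(\mathbf I+\rho\mathbf E)(\mathbf I-\mathbf R)=\mathbf I-(\mathbf I-\rho\mathbf E)\mathbf W$ shows that $\mathbf Ru=(1-t)u$ if and only if $\boldsymbol\Phi_t\mathbf Wu=u$. The inverted operator has spectrum in $[\frac12,1-t]$, so

$$\langle z,\boldsymbol\Phi_tz\rangle\ge(1+t)\|z\|^2-2\rho\langle z,\mathbf Ez\rangle.$$

Let $m(t)$ be the largest eigenvalue of $\mathbf W^{1/2}\boldsymbol\Phi_t\mathbf W^{1/2}$. It is continuous, and $m(0)\le1$. Put $t_0=(2+4\rho)\omega$. If $t_0\le t_1$, then (14) gives

$$m(t_0)\ge(1+t_0)(1-\omega)-4\rho\omega\ge1.$$

Thus $m(t)=1$ for some $t\in[0,t_0]$, and $r(\mathbf R)\ge1-t_0$. If $t_0>t_1$, the claimed lower bound $1-t_0/t_1$ is negative and holds trivially. ∎

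### B. Proof of Lemma 2

Define

$$u(\tau)=\sum_ia_ie^{-(\tau-t_i)^2/4h^2},\qquad v(\tau)=\sum_jb_je^{-(\tau-t_j)^2/4h^2}.$$

Their integrals are $2\sqrt\pi h\sum a_i$ and $2\sqrt\pi h\sum b_j$. By Markov's inequality, the set

$$J=\Big\{\tau\in[0,1]:\ u(\tau)\le8\sqrt\pi h\sum a_i,\ \ v(\tau)\le8\sqrt\pi h\sum b_j\Big\}$$

has measure $|J|\ge\frac12$. Put $\chi(t)=|J\cap[t,\infty)|/|J|$.

Let $I$ be the interval between $t_i$ and $t_j$, and let $l$ be its length. Then $(\chi(t_i)-\chi(t_j))^2\le4l\,|J\cap I|$. For $\tau\in I$, we have $(\tau-t_i)^2+(\tau-t_j)^2\le l^2$. Together with $le^{-l^2/4h^2}\le h$, this gives

$$le^{-l^2/2h^2}\le h\,e^{-(\tau-t_i)^2/4h^2}e^{-(\tau-t_j)^2/4h^2}.$$

The sum in the lemma is therefore at most $4h\int_Juv\le256\pi h^3(\sum a_i)(\sum b_j)$. ∎

### C. Proof of Lemma 3

All pairs $(\xi_i,\zeta_i)$ lie in a fixed compact set, and only $O(N)$ patches cross the boundary of a rectangle. For a continuous test function, the empirical average thus has mean tending to the $\sigma$-integral. Its variance is $O(N^{-2})$, because disjoint patches are independent. Chebyshev's inequality and the Borel–Cantelli lemma, applied to a countable dense set of test functions, show that the empirical laws converge weakly to $\sigma$ almost surely.

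Fix such a realization. By Skorokhod's representation theorem, the empirical laws and $\sigma$ are the laws of maps $Z_N$ and $Z$ on $[0,1]$ with $Z_N\to Z$ almost everywhere. The claims about $f$ follow by dominated convergence.

Since $k_h$ is uniformly continuous, the functions $d^N=\int_0^1k_h(\cdot,Z_N(t))\,dt$ converge uniformly to $d_h$. The limit is bounded away from zero, since positions are uniform and patches are bounded. Hence the kernels

$$\frac{k_h(Z_N(t),Z_N(t'))}{\sqrt{d^N(Z_N(t))\,d^N(Z_N(t'))}}$$

converge in $L^2([0,1]^2)$. The associated positive semidefinite operators converge in norm, so their second eigenvalues converge. The $N$th operator has the same nonzero eigenvalues as $\mathbf W_h$. The limit has top eigenfunction $\sqrt{d_h\circ Z}$ with eigenvalue $1$, and its second eigenvalue is $1-\Delta_\sigma(h)$. ∎

### D. Proof of Lemma 4

Let $f_Q$ be the $\sigma$-mean of $f$ on $Q$, and put $M=\sum_Qm_Q^{-2}$. For each cell,

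$$\int_Q(f-f_Q)^2d\sigma=\frac1{2m_Q}\iint_{Q\times Q}\big(f(w)-f(w')\big)^2d\sigma\,d\sigma\le\frac{\mathcal L_U[f]}{\kappa m_Q}.$$

Since $m_Q\le1$, these terms sum to at most $M\mathcal L_U[f]/\kappa$.

By Jensen's inequality, the sum of $m_Qm_{Q'}(f_Q-f_{Q'})^2$ over the edges of the graph is at most $\mathcal L_U[f]/\kappa$. Along any simple path, the sum of $1/(m_Qm_{Q'})$ is at most $M$. Fix a cell $Q_0$. The Cauchy–Schwarz inequality then gives $(f_Q-f_{Q_0})^2\le M\mathcal L_U[f]/\kappa$ for every $Q$. Therefore

$$\int_U(f-f_{Q_0})^2d\sigma\le2M\mathcal L_U[f]/\kappa.$$

Multiplying by $\sup_Ud_h$ proves the lemma. ∎
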